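\documentclass[a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\overline{x}}
\newcommand{\cl}{\mathrm{c}}
\newcommand{\op}{\mathrm{o}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Nearly Quartic Lower Bound for the Hegselmann-Krause Dynamics on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

This note studies how slowly a Hegselmann-Krause (HK) system with $n$ agents can converge on the circle.
Convergence was proved by Hegarty, Martinsson, and Wedin~\cite{HMW} and by Charron-Bost, F\"ugger, and Nowak~\cite{CFN}.
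The latter split a trajectory into a first period, which ends with the last change of the influence graph, and a second period.
Following Chazelle~\cite{Cha11}, they measure the motion by the $s$-kinetic energy
$$K_s=\sum_{t\in\IN}\sum_{i\in[n]}\delta\big(\xb_i(t),\xb_i(t+1)\big)^s\,.$$
We show that
(1)~for every large enough perimeter $p$, some system with $n=\Theta(p)$ agents drifts steadily for $\Omega(n^4/\log n)$ steps of its first period,
(2)~the worst rate of convergence in the second period, over all perimeters, is $1-(216+o(1))/n^3$, and
(3)~an influence graph can disappear and return $\Omega(\log n)$ times.

The first point is our main result, and is proved in Sections~\ref{sec:tension} to~\ref{sec:main}.
In our systems, a constant fraction of the agents move by $\Theta(n^{-3})$ in the same direction at each of these steps, so that $K_s=\Omega(n^{5-3s}/\log n)$ for every fixed $s>0$.
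On the line, all motion stops after $O(n^3)$ steps~\cite{BBCN,MT}, and Ye and Goel~\cite{YG} recently showed this to be tight.
Since $K_2\le n^2/4$, H\"older's inequality gives $K_s=O(n^{4-s})$ on the line for $0<s\le2$.
Thus for $0<s<1/2$ the worst-case kinetic energy is polynomially larger on the circle than on the line.
It was known that the first period can be made arbitrarily long by tuning the ratio of radius to perimeter towards a critical value~\cite[Theorem~3.1]{HMW}.
In that example the motion dies out exponentially while the system waits, and $K_s$ stays bounded.
We do not know whether the exponent~$4$ is optimal for the duration of a steady drift.

Our construction owes much to the one of Ye and Goel.
They use heavy clusters tied to a light chain, a device that goes back to~\cite{Kur,WH}, and keep the chain taut with cells that contract one at a time.
We add cells that expand, and let a contracting chain pull against an expanding one.
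The two pulls cancel up to $\Theta(1/n)$, which slows the heavy clusters by a further factor~$n$.
The difficulty is that a heavy cluster stays tied to a chain only if the tension lies in a window of width $O(1/n)$.
In~\cite{YG} the drag of a moving buffer brings the tension into this window, but at our speed the drag is $n$ times too weak.
We build the offset into the cells instead, which costs $O(\log n)$ agents per cell.

The second point is the subject of Section~\ref{sec:rate}.
The rate given in~\cite{CFN} is $1-n^{-n}$.
The spectral bound of Aksoy, Chung, Tait, and Tobin~\cite{ACTT} for arbitrary connected graphs improves it to $1-(54+o(1))/n^3$.
We adapt their argument to gain a factor~$4$ on the circle, and show that HK systems attain the resulting constant.

For the third point, Hegarty et al.~\cite[Section~4]{HMW} ask whether the sequence of influence graphs is always acyclic, that is, whether a graph that has been left is never seen again.
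The example in Section~\ref{sec:cycle} answers this in the negative.

\subsection*{Notation}
\subsubsection*{The HK dynamics on the circle}
The circle is $\IR/p\IZ$ with $p>2$, its distance is $\delta$, and the influence radius is~$1$.
Two agents are \emph{linked} in the influence graph if they are at distance at most~$1$, and $N_i$ is the set of agents linked to $i$, including $i$.
At each step, agent $i$ moves by the mean of the signed distances from its position $\xb_i(t)$ to those of the agents in $N_i$.
The agents are numbered in cyclic order, and $x^*(t)$ is the vector of signed distances between consecutive agents.
There is a \emph{cut} if an open arc of length greater than~$1$ contains no agent; the system then behaves as on the line.

\subsubsection*{Clusters}
Agents with a common position stay together and form a \emph{cluster}, whose \emph{weight} is their number.
Only the ratios of the weights matter.
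We therefore allow positive rational weights, and multiply them by a common denominator at the end.

\section{Tensions}\label{sec:tension}

An \emph{arc} is a sequence of clusters $0,\dots,q$ with weights $m_0,\dots,m_q$, together with a graph that consists of the loops, all the links $\{i,i+1\}$, and some links $\{i-1,i+1\}$, called \emph{chords}.
In this section the graph is fixed and does not depend on the positions.
Let $d_i=\sum_{j\in N_i}m_j$.
For $y\in\IR^{q+1}$, we define the averaging step with both ends held still:
$$(Py)_i=\frac1{d_i}\sum_{j\in N_i}m_jy_j\quad(0<i<q),\qquad (Py)_0=y_0,\qquad (Py)_q=y_q\,.$$

Let $\omega_i=m_{i-1}m_{i+1}$ if $\{i-1,i+1\}$ is a chord, and $\omega_i=0$ otherwise.
For $0\le k<q$, the $k$-th \emph{gap} of $y$ is $g_k=g_k(y)=y_{k+1}-y_k$.
As in~\cite{YG}, its \emph{tension} is the sum of $m_im_j(y_j-y_i)$ over the links with $i\le k<j$, that is,
\begin{equation}\label{eq:F}
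F_k(y)=m_km_{k+1}\,g_k+\omega_k\,(g_{k-1}+g_k)+\omega_{k+1}\,(g_k+g_{k+1})\,.
\end{equation}
The gap is a \emph{bridge} if $\omega_k=\omega_{k+1}=0$.
By considering the largest $|g_k|$ we get
\begin{equation}\label{eq:dom}
\|F(y)\|_\infty\ge\|g(y)\|_\infty\,\min_k m_km_{k+1}\,.
\end{equation}
Hence the tensions can be prescribed freely, and they determine the gaps.
Only the links at $i$ contribute to $F_i-F_{i-1}$, and so (cf.~\cite[Lemma~2.2]{YG})
\begin{equation}\label{eq:force}
F_i(y)-F_{i-1}(y)=m_id_i\,(Py-y)_i\qquad(0<i<q)\,.
\end{equation}

We introduce the symmetric positive semidefinite form
$$Q(y,z)=\sum_{\text{links }i<j}m_im_j(y_j-y_i)(z_j-z_i)=\sum_kF_k(y)\,g_k(z)\,.$$
If $u_k$ is the indicator vector of $\{k+1,\dots,q\}$, then $F_k(y)=Q(y,u_k)$.
Summation by parts and~\eqref{eq:force} give
$Q(y-Py,z)=\sum_{0<i<q}m_id_i(y-Py)_i(z-Pz)_i$.
This is symmetric in $y$ and $z$, so $P$ is self-adjoint for~$Q$.

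The gaps evolve by a column-stochastic matrix, as in~\cite[Section~4]{CFN}.
We observe that the tensions evolve by its transpose, which extends~\cite[Lemma~5.1]{YG} from bridges to all gaps.

\begin{prop}\label{prop:A}
The matrix $A$ with entries $A_{kl}=g_k(Pu_l)$ is non-negative and column-stochastic, and
$$g(Py)=A\,g(y)\,,\qquad F(Py)=A^{\mathsf T}F(y)\,.$$
Moreover $A_{kl}=0$ if some bridge lies strictly between $k$ and $l$.
\end{prop}

\begin{proof}
For $0<i<q$, the entry $(Pu_l)_i$ is the proportion of the weight of $N_i$ that lies beyond~$l$.
Both endpoints of the interval $N_i$ are non-decreasing in~$i$, so $Pu_l$ is non-decreasing from $0$ to~$1$.
Thus $A$ is non-negative and column-stochastic.
The first formula follows from $y=y_0\mathbf 1+\sum_lg_l(y)u_l$, and the second from
$F_l(Py)=Q(y,Pu_l)=\sum_kF_k(y)A_{kl}$.
If a bridge lies strictly between $k$ and $l$, then $u_l$ is constant on $N_k\cup N_{k+1}$, and $A_{kl}=0$.
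\end{proof}

Let $h$ be the vector with $h_0=0$ whose tensions all equal~$1$, and let $R=h_q$.
Then $Ph=h$ and $Q(h,h)=R$.
For every $y$ with $y_0=0$, we have
\begin{equation}\label{eq:mean}
y_q=Q(h,y)=\sum_kg_k(h)F_k(y)\qquad\text{and}\qquad Q(y,y)\ge y_q^2/R\,,
\end{equation}
the latter by the Cauchy-Schwarz inequality.

In all our arcs the gaps of $h$ are positive.
Then $y_q/R$ is a weighted mean of the tensions of~$y$.
We call $\sigma_k(y)=g_k(y)/g_k(h)$ the \emph{strain} of gap~$k$; on a bridge it equals the tension.
Since $Ag(h)=g(h)$, the strain $\sigma_k(Py)$ is a weighted mean of the strains $\sigma_l(y)$ with $A_{kl}>0$.

\section{Closing and opening cells}\label{sec:cells}

Let $\eps>0$ be a small rational number, and let
$$\gamma=0.36\,,\qquad \kappa=\gamma\,(2+\eps+2\eps^2)\,.$$
A \emph{cell} of even length $\ell\ge8$ is an arc on $0,\dots,\ell$ that contains all the chords, except possibly the chord $\{1,3\}$.
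We call this chord the \emph{switch}, and $y_3-y_1$ the \emph{span}.
The switch is initially absent in a \emph{closing} cell ($\chi=0$) and initially present in an \emph{opening} cell ($\chi=1$).
A cell is \emph{flipped} if its switch is not in its initial state.
The weights are
$$m_0,\ \ \eps,\ \ m_2,\ \ \tfrac{18}{19}\eps,\ \ 1,\ \eps,\ 1,\ \eps,\ \dots,\ 1,\ \eps,\ \ \tfrac45\,.$$

We choose $m_0$ and $m_2$ so that the unflipped cell of infinite length is in equilibrium with span~$1$ and tension~$\kappa$.
Give it the gaps $\hat g_0$, $\hat g_1=1-\hat g_2$, $\hat g_2$, $\hat g_3=0.4$, and $\hat g_k=\gamma$ for $k\ge4$.
The clusters $i\ge6$ are in equilibrium by symmetry, and so is cluster~$5$ since $m_3(0.4+\gamma)=2\gamma\eps$.
The conditions at the clusters $3$, $4$, $1$, and $2$ are
\begin{align*}
m_2\hat g_2+\chi\eps&=0.4+0.76\,\eps\,, & m_2(\hat g_2+0.4)+0.4\,m_3&=(2+\eps)\gamma\,,\\
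m_0\hat g_0&=m_2\hat g_1+\chi m_3\,, & m_0(\hat g_0+\hat g_1)+\eps\hat g_1&=m_3\hat g_2+\hat g_2+0.4\,.
\end{align*}
They determine $m_2\hat g_2$, $m_2$, $m_0\hat g_0$, and $m_0$ in turn.
These numbers are rational, with $m_2=0.8+O(\eps)$ and $m_0=1+O(\eps)$.
By~\eqref{eq:force} all the tensions are equal, and~\eqref{eq:F} for large $k$ shows that their value is~$\kappa$.

We now return to finite cells.
The next three propositions hold for all small enough $\eps$, uniformly in $\ell$.

\begin{prop}\label{prop:shape}
If all the tensions in a cell, flipped or not, are within $3\eps^2$ of $\kappa$, then its gaps are within $0.01$ of
$$0.4,\ 0.5,\ 0.5,\ 0.4,\ 0.36,\ \dots,\ 0.36,\ 0.4,\ 0.5\,.$$
\end{prop}

\begin{proof}
For odd $i$, formula~\eqref{eq:F} gives
\begin{equation}\label{eq:local}
\begin{split}
F_i&=m_{i-1}m_{i+1}(g_{i-1}+g_i)+O(\eps\|g\|_\infty)\,,\\
(F_i-F_{i-1})/m_i&=m_{i+1}g_i-m_{i-1}g_{i-1}+O(\eps\|g\|_\infty)\,.
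\end{split}
\end{equation}
The left-hand sides are $0.72+O(\eps)$ and $O(\eps)$.
Solving for $g_{i-1}$ and $g_i$ yields the listed values up to $O(\eps+\eps\|g\|_\infty)$.
Hence $\|g\|_\infty=O(1)$, and the error is $O(\eps)$.
\end{proof}

If all the tensions in an unflipped cell equal $T$, then its span is $T/\theta$ for some $\theta>0$ that does not depend on~$T$.
We call $\theta$ the \emph{threshold} of the cell.

\begin{prop}\label{prop:noreturn}
Suppose that all the tensions of $y$ in a flipped cell are within $3\eps^2$ of $\theta$.
Then the span of $Py$ is less than~$1$ if the cell is closing, and greater than~$1$ if it is opening.
\end{prop}

\begin{proof}
Let $h$ and $Q$ refer to the flipped cell.
Let $\psi$ have tension $1$ on the gaps $1$ and $2$, and tension~$0$ elsewhere, so that $Q(\psi,z)=z_3-z_1$.
The Cauchy-Schwarz inequality for $\psi$ and the indicator vector of cluster~$3$ gives $1\le(\psi_3-\psi_1)\,m_3d_3$.
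The equilibrium of the unflipped cell at tension $\theta$ has span~$1$.
Computing its tensions in the flipped cell shows that it is a translate of $\theta h\pm m_1m_3\psi$, with the plus sign for a closing cell.
Since $m_1/d_3\ge\eps/2$, the span of $\theta h$ is at most $1-\eps/2$ for a closing cell and at least $1+\eps/2$ for an opening one.

The tensions of $w=y-\theta h$ are $O(\eps^2)$.
By~\eqref{eq:local}, its gaps are $O(\eps)$, and its entries at consecutive even clusters differ by $O(\eps^2)$.
As odd clusters have weight $O(\eps)$, both $(Pw)_1$ and $(Pw)_3$ equal $w_2+O(\eps^2)$.
So the spans of $Py=\theta h+Pw$ and $\theta h$ differ by $O(\eps^2)$.
\end{proof}

From now on $\eps$ is fixed, and constants may depend on it.

\begin{prop}\label{prop:threshold}
For every small enough $\eta>0$, there are a closing cell and an opening cell of length $O(\log(1/\eta))$ whose thresholds satisfy $\eta\le\kappa-\theta=O(\eta)$.
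\end{prop}

\begin{proof}
Let $g$ be the gaps of the unflipped cell of length $\ell$ at tension $\kappa$, and let $e_k=g_k-\hat g_k$.
For $k\le\ell-3$, formula~\eqref{eq:F} is the same in the finite and in the infinite cell, and so
$$\omega_ke_{k-1}+(m_km_{k+1}+\omega_k+\omega_{k+1})\,e_k+\omega_{k+1}e_{k+1}=0\,.$$
As $\omega_0=0$, induction gives $e_k=-\zeta_ke_{k+1}$ with
$$\zeta_k=\frac{\omega_{k+1}}{m_km_{k+1}+\omega_k(1-\zeta_{k-1})+\omega_{k+1}}\,.$$
The $\zeta_k$ do not depend on $\ell$.
For some constant $c>0$ they lie in $[0,1-c]$, and in $[c,1-c]$ if $k\ge2$.
Since $\ell$ is even,
$$\kappa/\theta-1=e_1+e_2=(1-\zeta_1)\,\zeta_2\cdots\zeta_{\ell-3}\;e_{\ell-2}\,,$$
and $0.03\le e_{\ell-2}\le0.05$ by Proposition~\ref{prop:shape}.
Thus $\kappa-\theta$ is positive, decays exponentially with~$\ell$, and changes by a bounded factor from $\ell$ to $\ell+2$.
We take the largest $\ell$ with $\kappa-\theta\ge\eta$.
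\end{proof}

\section{Topological changes on a driven arc}\label{sec:driven}

A \emph{plain} cluster is a cluster of weight~$1$ outside the cells, and a \emph{plain gap} is a gap between two plain clusters.
For a large integer $L$, we consider an arc that has no chords outside its cells and consists, from left to right, of
\begin{itemize}
\item a first stretch of between $L$ and $20L$ plain gaps, starting at cluster~$0$;
\item $\Theta(L/\log L)$ copies of one cell with threshold $\theta=\kappa-O(1/L)$, separated by runs of $\lceil\log L\rceil$ plain clusters, with at most $L$ clusters altogether;
\item a last stretch of $L$ plain gaps, ending at cluster $q-2$;
\item the \emph{satellite} $q-1$ of weight $\kappa$, and the \emph{end} $q$ of weight $\Theta(L)$.
\end{itemize}
We hold cluster~$0$ at the origin and prescribe the motion of the end:
\begin{equation}\label{eq:driven}
x(t+1)=P_t\,x(t)+J_t\,u_{q-1}\,.
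\end{equation}
In the graph that defines $P_t$, a switch is present if and only if its span in $x(t)$ is at most~$1$; the other links never change.
Initially $x(0)=Th$, where $h$ refers to the arc with no cell flipped.
We fix bounds $J^-\le J^+$, both $\Theta(L^{-3})$, and say that the motion is \emph{admissible} if
$$\begin{array}{lll}
1/L\le T-\theta\le2/L\quad\text{and}& J^-\le-J_t\le J^+ &\text{ in the case of closing cells,}\\[2pt]
1/L\le\theta-T\le2/L\quad\text{and}& J^-\le J_t\le J^+ &\text{ in the case of opening cells.}
\end{array}$$
Throughout this section, $L$ is large in terms of the constants implied above.

Whichever cells are flipped, Proposition~\ref{prop:shape} gives $g_k(h)=\Theta(1)$ for $k<q-1$, and $2L\le R=O(L)$.
Moreover $m_id_i=\Theta(1)$ for $0<i<q-1$, and $\sum_{0<i<q}m_id_i=O(L)$.
We call a vector $y$ with $y_0=0$ \emph{slow} if $\|Py-y\|_\infty=O(L^{-3})$.

\begin{lem}\label{lem:slow}
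If $y$ is slow, then $F_k(y)=y_q/R+O(L^{-2})$ and $\sigma_k(y)=F_k(y)+O(L^{-3})$ for all~$k$.
In particular, the span of an unflipped cell is $F_k(y)/\theta+O(L^{-3})$, where $k$ is either gap under its switch.
\end{lem}

\begin{proof}
By~\eqref{eq:force} any two tensions differ by $O(L^{-2})$, and $y_q/R$ is a mean of them.
Next consider the vector whose gaps are $F_k(y)g_k(h)$.
Its tension is $F_k(y)$ on a bridge.
In a cell its tension is $F_k(y)+O(L^{-3})$, because consecutive tensions of $y$ differ there by $O(L^{-3})$.
We conclude by applying~\eqref{eq:dom} to the difference between this vector and~$y$.
\end{proof}

We write the rest of the section for closing cells.
For opening cells, one reverses the signs of all displacements and of all deviations from~$\theta$.
Nothing else changes, since the argument does not depend on whether a span equal to $1$ causes a flip.

We say that $y$ is \emph{settled} if $y_0=0$ and
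$$\tfrac12J^-h_i/R\le(y-Py)_i\le2J^+h_i/R\qquad(0<i<q)\,.$$
A settled vector is slow.
By~\eqref{eq:force} its tensions decrease from left to right, and they drop by $\Theta(L^{-3})$ at each cluster $i$ with $L/2\le i\le q-2$.
Let $t_*=\lceil L^2\log^2L\rceil$.

\begin{lem}\label{lem:settle}
Let $y(t)$ follow~\eqref{eq:driven} with a fixed graph, with $y_0=0$ and $J^-\le-J_t\le J^+$.
If $y(0)$ is slow, then so is $y(t)$, uniformly in~$t$.
If the tensions of $y(0)$ are $O(1)$, then $y(t)$ is settled for all $t\ge t_*$.
\end{lem}

\begin{proof}
The displacements $v(t)=y(t+1)-y(t)$ satisfy $v_0(t)=0$, $v_q(t)=J_t$, and $v_i(t+1)=(Pv(t))_i$ for $0<i<q$.
This gives the first assertion.

Let $P^\circ$ be the submatrix of $P$ on the indices $0<i<q$.
It is non-negative, and self-adjoint for the weights $m_id_i$.
If $w_0=w_q=0$, then
$$\sum_im_id_iw_i^2\le O(L)\,\|w\|_\infty^2\le O(L^2)\,Q(w,w)=O(L^2)\sum_im_id_iw_i(w-Pw)_i\,.$$
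So the spectral radius of $P^\circ$ is $1-\Omega(L^{-2})$, and $\|(P^\circ)^t\|_\infty\le L^{-10}$ for $t\ge t_*$.
The vector $v(t)+J^-h/R$ obeys the same recursion as $v(t)$ for $0<i<q$.
It is non-positive at $0$ and at $q$, and it is $O(1)$ at time~$0$.
Hence it is at most $O(L^{-10})$ for $t\ge t_*$.
Likewise $v(t)+J^+h/R\ge-O(L^{-10})$.
This suffices because $J^-h_i/R=\Omega(L^{-4})$ for $i>0$.
\end{proof}

We now show that the cells flip one at a time.
As in~\cite[Section~5]{YG}, the extra tension created by a flip protects the remaining cells until it has spread over the arc.

\begin{prop}\label{prop:arc}
There is a time $t_1=\Omega(L^4/\log L)$ such that in every admissible motion, up to time~$t_1$,
\begin{enumerate}
\item all the tensions are within $2\eps^2$ of $\theta$;
\item the last two tensions $F_{q-2}$ and $F_{q-1}$ are within $3/L$ of $\theta$;
\item a cell flips at least once every $O(L^3)$ steps.
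\end{enumerate}
\end{prop}

\begin{proof}
The changes of the graph divide time into phases.
We show by induction that, as long as some cell is unflipped, each phase lasts $\Theta(L^3)$ steps, satisfies (1) and (2), and ends as follows:
\begin{quote}
$(*)$ The only change is that the rightmost unflipped cell flips.
With respect to the old graph, the position vector at that time is settled, and the tensions under the switch of this cell are $\theta+O(L^{-3})$.
\end{quote}
The constants will not depend on the phase, because those in the definition of a settled vector are fixed.
As there are $\Theta(L/\log L)$ cells, the proposition follows.

Consider a phase that starts at time $t_0$.
We freeze the graph of time $t_0$, which does not alter the positions up to and including the time of the next change.
All the notation refers to this graph.

If $t_0=0$, let $\varphi=0$ and $T_0=T$.
Otherwise let $T_0=\theta$.
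The new switch then adds a tension $\tau\in[\eps^2/2,\eps^2]$ to the two gaps under it.
Let $\varphi$ be the vector with $\varphi_0=0$ that has tension $\tau$ on these two gaps and tension~$0$ elsewhere.
In both cases we write
$$x(t_0+t)=z(t)+P^t\varphi\qquad\text{and}\qquad f(t)=F(P^t\varphi)\,.$$
By Proposition~\ref{prop:A}, we have $0\le f_k(t)\le\eps^2$.

If $t_0>0$, the tensions of $z(0)$ are those of $x(t_0)$ in the old graph.
So in both cases $z(0)$ is slow by~\eqref{eq:force}, and $z_q(0)/R=T_0+O(L^{-2})$.
Lemmas~\ref{lem:slow} and~\ref{lem:settle} give
\begin{equation}\label{eq:z}
F_k(z(t))=T_0-\Theta(tL^{-4})+O(L^{-2})\qquad\text{for all $k$ and $t$.}
\end{equation}

\begin{claim}\label{cl:end}
For all $t$, both $f_{q-2}(t)$ and $f_{q-1}(t)$ are at most $1/L$.
\end{claim}

We may assume $t_0>0$.
Let $y=P^tu_{q-1}$.
Its gaps are non-negative and sum to~$1$.
From $Pu_{q-1}\ge u_{q-1}$ we get $Py\ge y$, so its tensions are non-decreasing from left to right.
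Each of the $L$ gaps of the last stretch equals its own tension.
Hence the tensions of $y$ in the cells are at most $1/L$.
Every gap of a cell lies under a chord with $\omega\ge1/2$, so every span of $y$ is at most $4/L$.
By self-adjointness,
$$f_{q-1}(t)=Q(P^t\varphi,u_{q-1})=Q(\varphi,y)\le4\eps^2/L\,.$$
Finally $A_{q-2,q-1}=m_q/d_{q-1}\ge1/2$, whence $f_{q-2}(t)\le2f_{q-1}(t+1)$.
This proves the claim.

\begin{claim}\label{cl:shield}
For $t\le t_*$, every unflipped cell has span greater than $1$ in $x(t_0+t)$.
\end{claim}

If $t_0=0$, this follows from~\eqref{eq:z} and Lemma~\ref{lem:slow}.
Let $t_0>0$.
For the proof of this claim, we shift the indices so that the cell that has just flipped starts at cluster~$0$.
Let $b=\lceil\log\log L\rceil$, and consider the plain gap $\beta=-b$.
All the unflipped cells lie to its left.
By $(*)$ and Lemma~\ref{lem:slow}, the strains of $x(t_0)$ on the gaps $k\le\beta$ are at least $\theta+\Omega(bL^{-3})$; note that the flip does not change $g_k(h)$ there.
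Since $\beta$ is a bridge, each later strain on a gap $k<\beta$ is a mean of the previous strains on gaps $l\le\beta$.
It is therefore enough to show that
\begin{equation}\label{eq:wall}
F_\beta(z(t))+f_\beta(t)>\theta\qquad(0\le t\le t_*)\,.
\end{equation}

On the gaps $-2b\le k\le-3$, one step replaces $F_k$ by $(F_{k-1}+F_k+F_{k+1})/3$.
So for $t\le b-2$, the tension $F_\beta(z(t))$ is the expectation of $F_{\beta+X}(z(0))$, where $X$ is a sum of $t$ independent uniform variables in $\{-1,0,1\}$.
As $\mathbb E|X|\le\sqrt b$, it differs from $F_\beta(z(0))=\theta+\Omega(bL^{-3})$ by $O(\sqrt b\,L^{-3})$.
Two more steps change it by $O(L^{-3})$, because $z$ is slow.
Since $f\ge0$, this proves~\eqref{eq:wall} for $t\le b$.

Next we have $A_{2,0}=m_0/d_2\ge1/4$, and $A_{k,k-1}=m_{k-1}/d_k\ge1/4$ for $\beta<k\le0$.
Thus $f_\beta(b+1)\ge4^{-b-1}\tau$.
By~\eqref{eq:mean}, for every $j\ge0$,
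$$(A^{2j})_{\beta\beta}=F_\beta(P^{2j}u_\beta)=Q(P^ju_\beta,P^ju_\beta)\ge1/R\,,$$
and $(A^{2j+1})_{\beta\beta}\ge1/(3R)$ since $A_{\beta\beta}=1/3$.
Hence $f_\beta(t)\ge4^{-b-1}\tau/(3R)=L^{-1-o(1)}$ for all $t>b$.
On the other hand,~\eqref{eq:z} gives $F_\beta(z(t))\ge\theta-O(L^{-2}\log^2L)$ for $t\le t_*$.
This proves~\eqref{eq:wall} and the claim.

\medskip
For $t\le t_*$, properties (1) and (2) follow from~\eqref{eq:z}, the bound $0\le f\le\eps^2$, and Claim~\ref{cl:end}.
For $t\ge t_*$, the vector $x(t_0+t)$ is settled, and Lemma~\ref{lem:slow} shows that its tensions all equal
$$\theta+\mu-\Theta(tL^{-4})+O(L^{-2})\,,\qquad\text{where }\mu=T_0-\theta+\varphi_q/R\,,$$
and differ from one another by $O(L^{-2})$.
By~\eqref{eq:mean}, $\mu=\Theta(1/L)$ and $0<\mu\le2/L$.
Together with Claim~\ref{cl:shield}, this shows that the first time $t'$ at which an unflipped cell has span at most~$1$ is $t_0+\Theta(L^3)$, and that (1) and (2) hold until then.
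By Proposition~\ref{prop:noreturn}, no flipped cell returns to its initial state up to time~$t'$.
So the phase ends at~$t'$.

The spans of the unflipped cells exceed $1$ at time $t'-1$, so they are at least $1-O(L^{-3})$ at time~$t'$.
As $x(t')$ is settled, they decrease by $\Omega(L^{-3}\log L)$ from each of these cells to the next.
Thus only the rightmost one flips, and its span is $1+O(L^{-3})$.
This gives~$(*)$.
\end{proof}

\section{Slow convergence on the circle}\label{sec:main}

We now join an arc of closing cells to an arc of opening cells so that each drives the other.

\begin{thm}\label{thm:main}
There are constants $c,C>0$ with the following property.
For every $p\ge C$, there are an HK system with $n$ agents on the circle of perimeter $p$, where $p\le n\le Cp$, and a time $t_1\ge cn^4/\log n$ such that, up to time $t_1$,
\begin{enumerate}
\item there is no cut, and the influence graph changes at least once every $Cn^3$ steps;
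\item a cluster of at least $cn$ agents moves at every step, always in the same direction and within one half of the circle, by at least $cn^{-3}$ and at most $Cn^{-3}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $L=\lfloor p/20\rfloor$.
By Proposition~\ref{prop:threshold}, we can choose a closing cell and then an opening cell, both of length $O(\log L)$, whose thresholds satisfy
\begin{equation}\label{eq:thresholds}
\theta_\cl+3/L\le\kappa\,,\qquad \theta_\cl-\theta_\op\ge15/L\,,\qquad \theta_\op-3/L\ge\kappa-K/L
\end{equation}
for a constant $K$.
Let $M=\lfloor L/(4K)\rfloor$.
From each of the two cells we build an arc as in Section~\ref{sec:driven}.
We remove the two ends, and place the arcs on the half circle $[0,p/2]$ on either side of a cluster $H$ of weight~$M$:
$$\underbrace{0\ \cdots\ \text{closing cells}\ \cdots\ \text{satellite}}_{\text{closing arc}}\quad H\quad
\underbrace{\text{satellite}\ \cdots\ \text{opening cells}\ \cdots\ p/2}_{\text{opening arc, reversed}}$$
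The other half of the circle is the mirror image, so the plain clusters at $0$ and $p/2$ never move.
Positions in the opening arc are measured from $p/2$ towards~$H$.
The \emph{intended graph} consists of the links of the arcs, each switch being present when its span is at most~$1$, and of the triangle formed by $H$ and its two satellites.

Suppose that the influence graph is the intended one.
Then $H$ and the opening satellite act on the closing satellite like a single cluster of weight $M+\kappa$ at their barycenter.
We take this barycenter as the end of the closing arc, and proceed symmetrically for the opening arc.
Both arcs then obey~\eqref{eq:driven}.
If $\xi_\cl$ and $\xi_\op$ are the distances from $H$ to the satellites, the last tensions of the arcs are
\begin{equation}\label{eq:Phi}
\Phi_\cl=\kappa M\xi_\cl+\kappa^2(\xi_\cl+\xi_\op)\,,\qquad \Phi_\op=\kappa M\xi_\op+\kappa^2(\xi_\cl+\xi_\op)\,.
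\end{equation}
Let $E_\cl$ and $E_\op$ be the tensions just before the last.
The cluster $H$ moves by
\begin{equation}\label{eq:H}
\frac{\kappa(\xi_\op-\xi_\cl)}{M+2\kappa}=\frac{\Phi_\op-\Phi_\cl}{M(M+2\kappa)}\,.
\end{equation}
Using~\eqref{eq:force} for the opening satellite, we find that the end of the closing arc moves by
\begin{equation}\label{eq:J}
J_\cl=\frac1{M+\kappa}\left(\frac{\Phi_\op-\Phi_\cl}{M+2\kappa}+\frac{E_\op-\Phi_\op}{M+2\kappa+1}\right).
\end{equation}
Exchanging the subscripts gives $J_\op$.

Initially we give all the gaps of the opening arc the tension $\theta_\op-1/L$, and all those of the closing arc a common tension $T\in[\theta_\cl+1/L,\theta_\cl+2/L]$.
With~\eqref{eq:Phi} this determines all the distances, and we must make them add up to $p/2$.
The first stretch of the opening arc gets $L$ gaps.
The total length is then at most $7L<p/2$ if the first stretch of the closing arc has $L$ gaps, and at least $14L>p/2$ if it has $20L$ gaps.
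Each additional gap adds less than~$1$, while varying $T$ moves the total continuously through an interval of length at least~$2$.
So some choice gives exactly $p/2$.

Let $J^-=3/(L(M+2\kappa)^2)$ and $J^+=(K+6)/(LM^2)$, and let $t_1$ be the smaller of the two times given by Proposition~\ref{prop:arc}.
We show by induction on $t\le t_1$ that the influence graph at time $t$ is the intended one, and that the displacements of the two ends at time $t$ are admissible.
Assume this before time~$t$.
The motion so far can be extended to an admissible one, so Proposition~\ref{prop:arc} applies to both arcs at time~$t$.

All the tensions are within $3\eps^2$ of $\kappa$, so the gaps in the cells are those of Proposition~\ref{prop:shape}.
The bridge that follows a cell is within $0.01$ of $0.9$.
The plain gaps and the bridges that precede the cells are within $0.01$ of $0.72$.
Away from $H$ and the satellites, and apart from the switches, the intended links thus have length at most $0.92$, and all other pairs are at distance at least $1.05$.

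By~\eqref{eq:thresholds}, the tensions $E_\cl,E_\op,\Phi_\cl,\Phi_\op$ lie in $[\kappa-K/L,\kappa]$.
Hence~\eqref{eq:Phi} gives $\xi_\cl,\xi_\op=(1+o(1))/M$.
In either arc, the last plain cluster is at distance $E/\kappa\le1$ from the satellite, and at distance
$$\frac E\kappa+\xi\ \ge\ 1-\frac K{\kappa L}+\frac{(4-o(1))K}L\ >\ 1$$
from $H$.
The preceding plain cluster is at distance more than $1.7$ from the satellite.
So the influence graph is the intended one.

Finally, we have $9/L\le\Phi_\cl-\Phi_\op\le K/L$, and $|E-\Phi|\le6/L$ in both arcs.
By~\eqref{eq:J}, both $-J_\cl$ and $J_\op$ lie in $[J^-,J^+]$.
This completes the induction.

The weights other than the integer $M$ belong to a fixed finite set of rationals.
Clearing denominators gives $n=\Theta(L)$ agents, and $n\ge p$ since there is no cut.
Property~(1) now follows from Proposition~\ref{prop:arc}, and property~(2) from~\eqref{eq:H}.
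\end{proof}

Between the times $\lceil t_1/2\rceil$ and $t_1$, the cluster $H$ covers a distance $\Omega(n/\log n)$.
So at one of these two times it is far from its limit.
We obtain the following corollary.

\begin{cor}
In the systems of Theorem~\ref{thm:main}, the first period has length $\Omega(n^4/\log n)$, some agent is at distance $\Omega(n/\log n)$ from its limit at a time $\Omega(n^4/\log n)$, and for every $s>0$,
$$K_s\ge c^{2+s}\,n^{5-3s}/\log n\,.$$
\end{cor}

\section{The optimal rate in the second period}\label{sec:rate}

Let $\varrho_n$ be the infimum of the numbers $\varrho>0$ such that $\|x^*(t)-\lim x^*\|=O(\varrho^t)$ for every HK system with $n$ agents on a circle of any perimeter $p>2$.
The implied constant may depend on the system.

For a connected influence graph, let $B$ be the matrix with $B_{ij}=1/|N_i|$ for $j\in N_i$ and $B_{ij}=0$ otherwise.
It is reversible, and its eigenvalues are at least $-1+2/n$ because of the loops.
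Its second largest eigenvalue $\lambda$ satisfies
\begin{equation}\label{eq:rayleigh}
\frac1{1-\lambda}=\max\Big\{\min_{\alpha\in\IR}\sum_i|N_i|\,(f_i-\alpha)^2\ :\ \sum_{\text{links }i<j}(f_i-f_j)^2=1\Big\}\,.
\end{equation}

\begin{prop}\label{prop:gap}
If there is no cut, then $1/(1-\lambda)\le n^3/216+O(n^{11/4})$.
\end{prop}

\begin{proof}
Let $f$ be as in~\eqref{eq:rayleigh}, and let $\Delta=\max f-\min f$.
We divide the circle into $\lceil p\rceil$ equal half-open intervals.
The agents of an interval form a clique, and the neighbors of an agent lie in at most five intervals.
We call an interval and its agents \emph{crowded} if it contains at least $n^{3/4}$ agents.
There are at most $n^{1/4}$ crowded intervals.
Let $a$ be the number of crowded agents.

Since there is no cut, $1,2,\dots,n$ is a cycle of the graph.
Choose an agent where $f$ is maximal and one where it is minimal.
Skipping all the crowded agents other than these two and the first and last of each interval, we get a cycle through both with at most $n-a+2n^{1/4}+2$ links.
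If they split it into paths of lengths $\ell_1$ and $\ell_2$, then $1\ge\Delta^2(1/\ell_1+1/\ell_2)\ge4\Delta^2/(\ell_1+\ell_2)$.
Therefore
$$\Delta^2\le(n-a)/4+O(n^{1/4})\,.$$

Let $a_1,a_2,\dots$ be the sizes of the components of the subgraph induced by the crowded agents.
The $\nu$-th component has diameter $O(n^{1/4})$, so on it $f$ is within $O(n^{1/8})$ of one of its values $\bar f_\nu$.
At most $10n^{7/4}$ ordered linked pairs contain an agent that is not crowded.
Hence for $\alpha\in[\min f,\max f]$,
$$\sum_i|N_i|\,(f_i-\alpha)^2\le\sum_\nu a_\nu^2\,(\bar f_\nu-\alpha)^2+O(n^{11/4})\,.$$
We may assume $a>0$.
The minimum over $\alpha$ of the last sum is convex in $(\bar f_\nu)$.
It is thus largest when each $\bar f_\nu$ is $\min f$ or $\max f$.
Let $S'$ and $S''$ be the sums of the $a_\nu^2$ over these two classes, so that $\sqrt{S'}+\sqrt{S''}\le a$.
The minimum is then
$$\Delta^2\frac{S'S''}{S'+S''}\le\Delta^2\frac{\sqrt{S'S''}}2\le\frac{\Delta^2a^2}8\le\frac{a^2(n-a)}{32}+O(n^{9/4})\,,$$
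and $a^2(n-a)\le4n^3/27$.
\end{proof}

\begin{thm}\label{thm:rate}
As $n$ tends to infinity, $\varrho_n=1-(216+o(1))/n^3$.
\end{thm}

\begin{proof}
A system with a cut freezes.
In any other system, the influence graph is eventually constant and the vector $v(t)$ of displacements tends to~$0$~\cite{HMW,CFN}.
Hence $v(t+1)=Bv(t)$ for large~$t$, and $v(t)$ has no component along the eigenvalue~$1$.
Proposition~\ref{prop:gap} then gives the upper bound on~$\varrho_n$.

For the lower bound, we close the dumbbell of~\cite{WH} into a ring.
Let $M=\lfloor n/3\rfloor$ and $\frac{M+2}{M+3}<T<1$.
We join two clusters of weight $M$ by two chains, each of $n/6+O(1)$ single agents.
Consecutive agents of a chain are at distance $T$, and its two extreme agents are at distance $T/(M+2)$ from the adjacent clusters.
An extreme agent is linked to its cluster, to the extreme agent on the other side of that cluster, and to the next agent of its chain.
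The other single agents are linked only to their two neighbors in the chain.
So this configuration is an equilibrium in which no distance equals~$1$.

Let $f$ be $0$ on one cluster and its two neighbors, $1$ on the other cluster and its two neighbors, and affine along the chains.
The sum over the links in~\eqref{eq:rayleigh} is $(12+o(1))/n$, and the minimum over $\alpha$ is at least $M^2/2$.
After normalizing $f$ we get $1/(1-\lambda)\ge(1-o(1))\,n^3/216$.
Now perturb the equilibrium by a small eigenvector of $B$ for~$\lambda$.
The graph never changes, and the perturbation is multiplied by $\lambda$ at each step.
The eigenvector is constant on each cluster since $\lambda\ne0$, but it is not constant overall.
Thus $\varrho_n\ge\lambda$.
\end{proof}

\section{Influence graphs that return}\label{sec:cycle}

A damped oscillation can turn a link on and off.
This has been used for agents with different influence radii~\cite{Cha12,HOW}.
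With a common radius on the circle it cannot go on forever, but it lasts as long as we wish if the link joins two agents that are much lighter than their other neighbors.

\begin{thm}\label{thm:cycle}
On the circle of perimeter $3.96$ and for every large integer $w$, there is an HK system with $n=24w+2$ agents whose influence graph alternates between two distinct graphs during the first $\Omega(\log n)$ steps.
\end{thm}

\begin{proof}
We place a cluster of weight $4w$ at $0$, single agents at $\pm(0.5+y_0)$, and clusters of weight $5w$ at $\pm(0.9+y_1)$ and $\pm(1.62+y_2)$.
The dynamics preserves the symmetry.
As long as $\|y\|_\infty\le0.05$, the five clusters form a $5$-cycle, and each single agent is linked to the two clusters next to it and to no other cluster.
The two single agents are linked if and only if $y_0\le0$.
In both cases, one step maps $y$ to $Dy+O(1/w)$, where
$$D(y_0,y_1,y_2)=\Big(\tfrac59\,y_1,\ \tfrac5{14}(y_1+y_2),\ \tfrac13\,y_1\Big)\,.$$
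The negative root $\lambda\approx-0.21$ of $42\lambda^2-15\lambda-5$ is an eigenvalue of $D$, with eigenvector $y(0)=(1,\,9\lambda/5,\,3/5)/100$.
Since $\|D\|_\infty=5/7$, induction gives $y(t)=\lambda^ty(0)+O(1/w)$ uniformly in~$t$.
So $y_0(t)$ has the sign of $(-1)^t$ for all $t\le c\log w$, where $c>0$ is a constant.
\end{proof}

No link changes its orientation in this example, so the directed influence graphs of~\cite{HMW} alternate as well.

\begin{thebibliography}{10}

\bibitem{ACTT}
S.~G. Aksoy, F.~Chung, M.~Tait, and J.~Tobin.
The maximum relaxation time of a random walk.
arXiv:1804.05500, 2018.

\bibitem{BBCN}
A.~Bhattacharyya, M.~Braverman, B.~Chazelle, and H.~L. Nguyen.
On the convergence of the Hegselmann-Krause system.
In \emph{Proceedings of ITCS}, 2013. arXiv:1211.1909.

\bibitem{CFN}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
A proof of the convergence of the Hegselmann-Krause dynamics on the circle.
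arXiv:1504.05479, 2015.

\bibitem{Cha11}
B.~Chazelle.
The total $s$-energy of a multiagent system.
\emph{SIAM Journal on Control and Optimization}, 49(4):1680--1706, 2011.

\bibitem{Cha12}
B.~Chazelle.
The dynamics of influence systems.
arXiv:1204.3946, 2012.

\bibitem{HMW}
P.~Hegarty, A.~Martinsson, and E.~Wedin.
The Hegselmann-Krause dynamics on the circle converge.
arXiv:1410.7330, 2014.

\bibitem{HOW}
P.~Hegarty, D.~Ognissanti, and E.~Wedin.
Non-freezing of the proximity digraph and non-pseudostable convergence in heterogeneous Hegselmann-Krause models: Counterexamples to conjectures and results of Mirtabatabaei and Bullo.
arXiv:2610.03229, 2026.

\bibitem{Kur}
S.~Kurz.
How long does it take to consensus in the Hegselmann-Krause model?
arXiv:1405.5757, 2014.

\bibitem{MT}
S.~Mohajer and B.~Touri.
On convergence rate of scalar Hegselmann-Krause dynamics.
arXiv:1211.4189, 2012.

\bibitem{WH}
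E.~Wedin and P.~Hegarty.
A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics.
\emph{Discrete \& Computational Geometry}, 2015. arXiv:1406.0769.

\bibitem{YG}
Q.~Ye and A.~Goel.
A Hegselmann-Krause chain with cubic freezing time.
arXiv:2612.23998, 2026.

\end{thebibliography}

\end{document}
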